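# A Short Proof of the Upper Limit of Decaying Rate in the Linear Frequency Principle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear frequency principle describes a trained wide two-layer network as the interpolant with the smallest weighted Fourier energy. Luo, Ma, Wang, Xu and Zhang proved that, for the weight $\langle\xi\rangle^\alpha$ on $\mathbb R^d$, such an interpolant exists if $\alpha>d$ and, for nonzero data, does not exist if $\alpha<d$. We derive both statements from one observation. A minimizer is a trigonometric polynomial divided by the weight, and an average over large cubes shows that a nonzero quotient of this kind is integrable only when $\alpha>d$. The proof needs no concentrating test functions, Fourier inversion, compactness or completeness. It also covers the borderline exponent $\alpha=d$ with no extra step.

## 1. Introduction

Neural networks tend to fit low frequencies before high ones (Xu et al., 2020; Rahaman et al., 2019). In the linear frequency principle (LFP) model, this bias takes a variational form: among all functions that fit the data, training selects the one with the least weighted Fourier energy (Luo et al., 2020a).

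How weak can the penalty on high frequencies be? Luo et al. (2021) answered this for the weights $\langle\xi\rangle^\alpha$. Their main result, Theorems 1 and 2 of that paper, says that the variational problem has no solution for $\alpha<d$ and nonzero data, and has a solution for $\alpha>d$. They prove the first half with shrinking Gaussians, and the second with minimizing sequences and weak compactness. Neither theorem covers $\alpha=d$.

We prove the whole dichotomy by solving the problem directly. The multiplier rule forces a minimizer $\phi$ to satisfy
$$
\langle\xi\rangle^\alpha\phi(\xi)=\sum_{j=1}^n c_j\,\mathrm e^{-2\pi\mathrm i x_j\cdot\xi}.
$$
If $\alpha\le d$, the integrability of $\phi$ makes the mean modulus of the left side over large cubes tend to zero, so every $c_j$ vanishes. If $\alpha>d$, every choice of coefficients gives an integrable $\phi$, and exactly one choice fits the data.

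Section 2 compares this argument with earlier ones. Sections 3 and 4 set up the problem, and Section 5 states the results. Section 6 is a supplement on band-limited solutions, and Section 7 concludes. The complete proof of the dichotomy is in Appendices A–C.

## 2. Related Works

The dichotomy also appears in Luo et al. (2020b). The shortest earlier route to it that we know is assembled from standard arguments, and is already much shorter than the original proof.

- **For $\alpha<d$,** one places a smooth compactly supported bump at each sample and shrinks it. Fourier inversion and the decay of the bump's transform give admissibility, and a dilation estimate sends the energy to zero. Spike and bump interpolants appear, for example, in Nadler et al. (2009) and Karhadkar et al. (2026).
- **For $\alpha>d$,** one shows that the constraints define a nonempty closed affine subspace of $H^{\alpha/2}$ and applies the projection theorem. Alternatively, one proves that the exponentials are linearly independent and writes down the kernel interpolant (Golomb and Weinberger, 1959; Wendland, 2005).
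- **For $\alpha=d$,** dilation no longer sends the energy to zero, so a further argument is needed. Nadler et al. (2009) use a logarithmic profile for the Dirichlet energy in the plane. In general, one can use duality and the fact that a finite set supports no nonzero element of $H^{-d/2}$. Hewett and Moiola (2017, Corollary 2.16) obtain this fact from the classification of distributions supported at a point.

Our simplification is to remove the constructions in the first and third items. The kernel argument needs the linear independence of exponentials in any case. If this is proved by averaging, the same line shows that $\alpha>d$ is necessary. The whole proof then contains a single limit, and the rest is linear algebra and the expansion of a square.

The ingredients are classical. Recovering coefficients by averaging is Bohr's mean value formula (Bohr, 1947), and our use of dominated convergence is an integral form of Kronecker's lemma. Appendix B uses Lagrange's multiplier rule, and Appendix C is the usual kernel interpolation calculation. What we have not found elsewhere is the proof of non-existence by averaging the multiplier equation. The conclusion at $\alpha=d$ also follows from the potential theory above, so there too we claim only the argument.

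## 3. Notations

The data are $x_1,\dots,x_n\in\mathbb R^d$ and $Y=(y_1,\dots,y_n)\in\mathbb R^n$, where $y_j=f^*(x_j)$ for a target function $f^*$. A repeated sample only repeats a constraint, so we take the $x_j$ to be distinct.

Functions of $\xi$ are complex valued and are identified when they agree almost everywhere. Integrals are over $\mathbb R^d$ unless a domain is shown. For $\alpha\in\mathbb R$ and $c\in\mathbb C^n$, put
$$
w(\xi)=\langle\xi\rangle^\alpha=(1+\|\xi\|^2)^{\alpha/2},\qquad
e_j(\xi)=\mathrm e^{-2\pi\mathrm i x_j\cdot\xi},\qquad
p_c=\sum_{j=1}^n c_je_j .
$$

## 4. The Variational Problem in the Fourier Domain

The unknown is the spectrum $\phi$ of the output function $h(x)=\int\phi(\xi)\mathrm e^{2\pi\mathrm i x\cdot\xi}\,\mathrm d\xi$. The energy, which is the squared $H^{\alpha/2}$ norm of $h$, and the vector of sample values are
$$
Q_\alpha(\phi)=\int w|\phi|^2\in[0,\infty],\qquad
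P\phi=\Big(\int\phi\,\overline{e_j}\Big)_{j=1}^n .
$$
By definition,
$$
\sum_{j=1}^n\overline{c_j}\,(Pv)_j=\int\overline{p_c}\,v\qquad(c\in\mathbb C^n,\ v\in L^1). \tag{1}
$$
Luo et al. (2021) pose the following problem.

**Problem 1.** Minimize $Q_\alpha$ over the admissible class
$$
\mathcal A=\{\phi\in L^1(\mathbb R^d)\cap L^2(\mathbb R^d):P\phi=Y\}.
$$

## 5. The Critical Decaying Rate

The threshold comes from the following fact, proved in Appendix A.

**Proposition 1 (critical exponent).** *Let $c\ne0$. Then $p_c/w\in L^1(\mathbb R^d)$ if and only if $\alpha>d$. In particular, taking $\alpha=0$, the function $p_c$ is not zero.*

### 5.1. Subcritical and Critical Cases: $\alpha\le d$

A minimizer must have the form $p_c/w$, and in this range Proposition 1 allows only $c=0$. Appendix B gives the proof.

**Theorem 1 (non-existence).** *If $\alpha\le d$ and $Y\neq0$, then Problem 1 has no solution.*

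### 5.2. Supercritical Case: $\alpha>d$

Now every $p_c/w$ is integrable, and the constraints become $n$ linear equations for $c$. Appendix C solves them.

**Theorem 2 (existence).** *If $\alpha>d$, then Problem 1 has exactly one solution. It has finite energy and is given by*
$$
\phi^*=\frac{p_c}{w},\qquad c=G^{-1}Y,\qquad G_{jk}=\int\frac{\overline{e_j}\,e_k}{w}.
$$

**Remark 1.** Both theorems remain true if $h$ is required to be real. Indeed, replacing $\phi(\xi)$ by $\frac12\big(\phi(\xi)+\overline{\phi(-\xi)}\big)$ replaces $h$ by its real part, preserves $\mathcal A$, and does not increase $Q_\alpha$.

## 6. Band-limited Solutions

This section is not used in the proof of Theorems 1 and 2. Luo et al. (2021) observed numerically that band-limited solutions with $\alpha<d$ collapse to a function that vanishes away from the samples. Averaging also proves this for the continuous band-limited problem. Let
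$$
B_R=\{\|\xi\|\le R\},\qquad Z_R=\int_{B_R}\frac1w .
$$
For $\alpha\le d$ we have $Z_R\to\infty$ as $R\to\infty$.

**Proposition 2 (trivial limit).** *Let $0\le\alpha\le d$. For all large $R$, the energy $Q_\alpha$ has a unique minimizer $\phi_R$ among the admissible functions supported in $B_R$. Let $h_R$ be its output function. As $R\to\infty$,*
$$
Z_R\,Q_\alpha(\phi_R)\to\|Y\|^2,\qquad h_R(x)\to0\quad\text{for every }x\notin\{x_1,\dots,x_n\}.
$$

The proof is in Appendix D. Since $Q_\alpha\le Q_0$ for $\alpha<0$, it follows that the infimum in Problem 1 is zero for every $\alpha\le d$.

## 7. Conclusion

The only candidates for a solution of Problem 1 are the functions $p_c/w$, which form a space of dimension $n$. For $\alpha>d$ all of them are integrable, and exactly one fits the data. For $\alpha\le d$ only the zero function is integrable. Hence, for nonzero data, the problem is solvable if and only if $\alpha>d$.

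## Appendix A. Proof of Proposition 1

If $\alpha>d$, then $1/w$ is integrable and $p_c$ is bounded, so $p_c/w\in L^1$.

Suppose that $\alpha\le d$ and $\phi=p_c/w\in L^1$. For $k\neq j$, integrating first in a coordinate in which $x_k$ and $x_j$ differ gives $\int_{[0,R]^d}e_k\overline{e_j}=O(R^{d-1})$. Hence, for every $j$,
$$
c_j=\lim_{R\to\infty}\frac1{R^d}\int_{[0,R]^d}p_c\,\overline{e_j}
=\lim_{R\to\infty}\int_{[0,R]^d}\frac{w}{R^d}\,\phi\,\overline{e_j}=0 .
$$
The last step is dominated convergence: $w/R^d$ tends to zero pointwise, and it is at most $(1+d)^{d/2}$ on $[0,R]^d$ when $R\ge1$. This contradicts $c\ne0$. ∎

## Appendix B. Proof of Theorem 1

Suppose that $\phi$ is a minimizer. Its energy is finite, because $Q_\alpha\le Q_{d+1}$ and Theorem 2, proved independently below, gives an admissible function with finite $Q_{d+1}$.

On the space of bounded measurable functions $v$ with compact support, define $\ell(v)=\int w\overline\phi\,v$. If $Pv=0$, then $\phi+tv\in\mathcal A$ for all $t\in\mathbb C$, so
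$$
0\le Q_\alpha(\phi+tv)-Q_\alpha(\phi)=2\operatorname{Re}\big(t\,\ell(v)\big)+|t|^2Q_\alpha(v).
$$
This forces $\ell(v)=0$. Thus $\ell(v)$ is a linear function of $Pv$, and by (1) there is a $c\in\mathbb C^n$ with $\ell(v)=\int\overline{p_c}\,v$ for all $v$ in this space. Since the space contains the indicator of every bounded measurable set, $w\phi=p_c$ almost everywhere.

But $\phi\in L^1$ and $\alpha\le d$, so Proposition 1 gives $c=0$. Then $\phi=0$ and $Y=P\phi=0$, a contradiction. ∎

## Appendix C. Proof of Theorem 2

Each $p_c/w$ is integrable and bounded, so it lies in $L^1\cap L^2$. It satisfies $P(p_c/w)=Gc$ and has finite energy $\int|p_c|^2/w$.

If $Gc=0$, then (1) with $v=p_c/w$ gives $\int|p_c|^2/w=0$, so $c=0$ by Proposition 1. Hence $G$ is invertible, and $\phi^*=p_c/w$ with $c=G^{-1}Y$ is admissible.

Every admissible function is $\phi^*+v$ with $v\in L^1$ and $Pv=0$. By (1),
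$$
Q_\alpha(\phi^*+v)=Q_\alpha(\phi^*)+2\operatorname{Re}\int\overline{p_c}\,v+Q_\alpha(v)=Q_\alpha(\phi^*)+Q_\alpha(v).
$$
So $\phi^*$ is the unique minimizer. ∎

## Appendix D. Proof of Proposition 2

Put $K_R(x)=\int_{B_R}\mathrm e^{2\pi\mathrm i x\cdot\xi}\,w(\xi)^{-1}\mathrm d\xi$, so that $K_R(0)=Z_R$. We first show that
$$
K_R(x)/Z_R\to0\qquad\text{for each }x\neq0. \tag{2}
$$
The integral of $\mathrm e^{2\pi\mathrm i x\cdot\xi}$ along any segment parallel to $x$ has modulus at most $1/(\pi\|x\|)$. Slice a ball into such segments. For every $\varepsilon>0$ and all $r>0$, this gives
$$
\Big|\int_{B_r}\mathrm e^{2\pi\mathrm i x\cdot\xi}\,\mathrm d\xi\Big|\le Cr^{d-1}\le\varepsilon|B_r|+C_\varepsilon ,
$$
with constants independent of $r$.

Since $\alpha\ge0$, the sets $D_s=\{\xi\in B_R:1/w(\xi)>s\}$, $0<s<1$, are balls centered at the origin, and $\mathbf 1_{B_R}/w=\int_0^1\mathbf 1_{D_s}\,\mathrm ds$. Applying the estimate to $D_s$ and integrating in $s$ gives $|K_R(x)|\le\varepsilon Z_R+C_\varepsilon$. As $Z_R\to\infty$, this proves (2).

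Let $G_R=(K_R(x_j-x_k))_{j,k}$. By (2), $G_R/Z_R\to I$. So for large $R$ the vector $c^R=G_R^{-1}Y$ is defined, and $Z_Rc^R\to Y$. The function $\phi_R=\mathbf 1_{B_R}\,p_{c^R}/w$ is admissible. The expansion in Appendix C, with $v$ supported in $B_R$, shows that it is the unique band-limited minimizer.

Finally, (1) gives
$$
Z_RQ_\alpha(\phi_R)=\sum_j\overline{Z_Rc^R_j}\,y_j\to\|Y\|^2,
$$
and for $x\notin\{x_1,\dots,x_n\}$, (2) gives
$$
h_R(x)=\sum_j Z_Rc^R_j\,\frac{K_R(x-x_j)}{Z_R}\to0 .\qquad∎
$$
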